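# Fewer Winners, Longer Explanations: Minimal Supports for Refinements of Split Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal support explains a winner by a part of the tournament that forces it to win in every completion. Contet, Grandi and Mengin showed that the top cycle has supports with m−1 comparisons on m candidates, and a knockout selects a single member of the top cycle at the same cost. We study how far this extends to weighted tournaments, where Split Cycle takes the place of the top cycle. With n voters, Split Cycle still has supports of size O(nm). However, for all n ≥ 2 and 1 ≤ k ≤ m, every rule that selects at most k of its winners needs supports of size Ω(nm²/k) on some tournament, even if it uses a public lot. For n = 2 we match this bound with a deterministic rule. For every n we match it in expectation, up to a factor O(log 2k), with a rule that uses a public lot.

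## 1 Introduction

An explanation of an election should be short enough to be checked. Contet, Grandi and Mengin (2025) formalize this with *smallest minimal supports* (SMSs), the smallest sets of pairwise comparisons that force a given candidate to win. Their bounds separate two groups of rules. The top cycle, the uncovered set, the weighted uncovered set and maximin have SMSs of size linear in the number m of candidates. Copeland and Borda need quadratic size.

These supports show that a candidate is *among* the winners, whereas an election has to produce one winner or a short list. Sometimes this last step is free. A knockout with a fixed bracket elects a member of the top cycle, and its m−1 matches are a support. Breaking maximin ties by a fixed order also keeps supports linear.

We show that the step is expensive for *Split Cycle*, the weighted counterpart of the top cycle. It selects the candidates that can answer every defeat by a path of victories that are at least as strong. Ranked Pairs, Beat Path (Schulze), Stable Voting and River all choose among these candidates. We ask how short the supports of *any* such rule can be if it may return k winners. Table 1 gives the answer: up to a logarithmic factor, and allowing a public lot, the best possible size is inversely proportional to k.

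| Rule | Voters | Winners | Lower bound | Upper bound |
|---|---|---|---|---|
| Knockout | n = 1 | 1 | m−1 | m−1 |
| Split Cycle | n ≥ 1 | ≤ m | n(m−1)/2 | 2n(m−1) |
| Best deterministic refinement | n = 2 | ≤ k | Ω(m²/k) | O(m²/k) |
| Best refinement with a lot | n ≥ 2 | ≤ k | Ω(nm²/k) | O(nm² log(2k)/k) |

*Table 1: Worst-case SMS size with m ≥ 2 candidates and 1 ≤ k ≤ m. Sizes in the last row are expectations over the lot. Its lower bound also covers deterministic rules.*

Section 2 fixes the notation, and Section 3 treats Split Cycle itself. Section 4 presents the lower bound and the two constructions, whose full proofs are in the Appendix.

### 1.1 Related Work

Three lines of work are relevant. First, Contet, Grandi and Mengin (2025, 2026) bound the supports of winners and of losers for six fixed rules, building on necessary winners in partial tournaments (Aziz et al. 2015). They do not consider Split Cycle, and they do not optimize over rules.

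Second, Split Cycle is studied by Heitzig (2002), under the name of immunity, and by Holliday and Pacuit (2023). Döring and Peters (2023) analyze its margin of victory. Döring, Brill and Heitzig (2025) motivate River by the spanning tree that certifies the immunity of its winner, and our Proposition 2 uses such a tree. Our lower bound shows that certifying which immune candidate a rule selects takes far more than a tree.

Third, Maiti and Dey (2024) prove quadratic query lower bounds for computing unweighted tournament solutions. Such bounds do not transfer to supports, as the top cycle shows.

We also borrow general techniques. Cutting and rejoining paths is standard in lower bounds for connectivity (see Dürr et al. 2006). Our constructions use the cycle contraction of Edmonds (1967), selection by local minima (Schleimer, Wilkerson and Aiken 2003), and random vertices that stop long searches (Ullman and Yannakakis 1991).

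## 2 Preliminaries

Let $\mathcal C$ be a set of $m\ge2$ candidates with a fixed linear order. A *partial n-weighted tournament* assigns nonnegative integer weights with $\mu(x,y)+\mu(y,x)\le n$ to the ordered pairs of distinct candidates, which we call *arcs*. It is *complete* if equality always holds. We write $X\subseteq G$ if no weight of $X$ exceeds the corresponding weight of $G$. A complete $G\supseteq X$ is a *completion* of $X$. The *size* of $X$ is the sum of its weights.

A *tournament solution* $S$ maps each complete tournament to a nonempty set of candidates.

**Definition 1** (Contet, Grandi and Mengin 2025). Given a complete tournament $G$ and $w\in S(G)$, a *support* for $w$ is an $X\subseteq G$ such that $w\in S(G')$ for every completion $G'$ of $X$. An *SMS* is a support of least size. We denote this size by $\operatorname{sms}_S(w,G)$.

The *margin* of $(x,y)$ is $\mu(x,y)-\mu(y,x)$, and the *strength* of a path is its least margin. A candidate $w$ is *immune* if, for every arc $(c,w)$ with positive margin, some path from $w$ to $c$ has strength at least that margin. *Split Cycle* (SC) selects the immune candidates. It is never empty (Holliday and Pacuit 2023), and for $n=1$ it is the top cycle.

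**Definition 2.** A tournament solution $S$ is a *refinement* if $S(G)\subseteq \mathrm{SC}(G)$ for all $G$. It is a *k-refinement* if moreover $|S(G)|\le k$ for all $G$. A *k-refinement with a lot* is a probability distribution over $k$-refinements.

The lot is public and independent of the tournament. Supports refer to the rule that was drawn, so they remain exact certificates. We do not require rules to be neutral.

**Example 1.** Take two voters and candidates $a,b,c,d$. The arcs $(a,b),(b,c),(c,a),(c,d)$ have weight 2, and the other pairs are drawn. The immune candidates are $a,b,c$. The weights $\mu(a,b)=\mu(b,c)=2$ and $\mu(a,d)=1$ form a support for $a\in\mathrm{SC}(G)$.

The rule that picks the first immune candidate in the order $d,a,b,c$ also elects $a$, but these weights no longer form a support. They allow $d$ to beat $b$, which would make $d$ the winner.

## 3 Minimal Supports for Split Cycle

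It is convenient to let arcs appear one at a time, heaviest first. Give the arcs fixed distinct numbers $\nu(x,y)\in\{1,\dots,m^2\}$. The *time* of $(x,y)$ in $G$ is
$$m^2\bigl(n-\mu(x,y)\bigr)+\nu(x,y).$$
Write $x\leadsto_t y$ if some path from $x$ to $y$, possibly empty, uses only arcs of time less than $t$. For a set $A$, write $A\leadsto_t y$ if $x\leadsto_t y$ for some $x\in A$. To *record* an arc means to include it in a support with its full weight. In a completion, the time of a recorded arc cannot increase.

**Lemma 1.** Given a complete tournament and a nonempty $A\subseteq\mathcal C$, there is a set $F_A$ of at most $m-1$ arcs that contains a witnessing path for every relation $A\leadsto_t c$.

*Proof.* Grow a set from $A$ by repeatedly adding the earliest arc that leaves it, together with its head. For each $t$, all candidates $c$ with $A\leadsto_t c$ are added before any arc of time at least $t$ is used. ∎

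**Proposition 2.** Given $n$ voters and a complete $n$-weighted tournament $G$, every immune $w$ satisfies $\operatorname{sms}_{\mathrm{SC}}(w,G)\le 2n(m-1)$. For every refinement $S$ and every $w\in S(G)$, we have $\operatorname{sms}_S(w,G)\ge n(m-1)/2$.

*Proof.* Record $F_{\{w\}}$ and all arcs leaving $w$. The former contains a strongest path from $w$ to each candidate. In a completion, these paths are no weaker and the defeats of $w$ are no stronger, so $w$ is immune.

If a candidate $c\ne w$ has no entering arc of weight at least $n/2$ in $X$, then some completion makes $c$ a Condorcet winner. In that completion $w$ is not immune. ∎

## 4 Bounding the SMSs of Refinements

### 4.1 Lower Bound

**Theorem 3.** There is an absolute constant $\gamma>0$ with the following property. Given $n\ge2$ voters, $m$ candidates and $1\le k\le m$, there is a distribution on complete $n$-weighted tournaments $G$ such that, for every $k$-refinement $S$, with probability at least $1/2$,
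$$\operatorname{sms}_S(w,G)\ \ge\ \gamma\,\frac{nm^2}{k}\qquad\text{for all } w\in S(G).$$

*Proof sketch.* We draw $4k$ tournaments whose sets of immune candidates are disjoint. Each has $m$ heavy arcs. One further tournament contains the heavy arcs of all of them. Seen from any one of the $4k$ tournaments, the additional heavy arcs are spread so evenly that a small support is unlikely to exclude any of them. If supports were usually small, more than $k$ of them would hold in the further tournament, which would then have too many winners. ∎

The distribution does not depend on $S$. By averaging, every $k$-refinement with a lot therefore has a tournament on which the bound holds with probability at least $1/2$ over the lot.

The proof needs much less than immunity, and it does not depend on equal margins. Call a tournament *generic* if it is induced by $n$ linear orders and the absolute margins of its pairs are nonzero and distinct.

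**Corollary 4.** Given $n\ge2$ voters and $m\ge160k$ candidates, the conclusion of Theorem 3 also holds for each of the following classes of tournament solutions.

1. Solutions with at most $k$ winners, each of which answers every defeat by at least $3n/4$ voters with a path of strength at least 2.
2. If $n\ge m^4$, refinements that have at most $k$ winners on generic tournaments. Here the hard tournaments are generic and have exactly one immune candidate.

Ranked Pairs, Beat Path, Stable Voting and River are refinements with one winner on generic tournaments (see Döring, Brill and Heitzig 2025). For $n\ge m^4$, their worst-case SMS size is thus $\Theta(nm^2)$, as for Borda, and no other refinement with this property does better.

### 4.2 Two Voters

For $n=2$, a tournament is a league in which matches may be drawn. Here Theorem 3 is tight for deterministic rules.

**Theorem 5.** Given two voters, $m$ candidates and $1\le k\le m$, there is a $k$-refinement $S$ such that $\operatorname{sms}_S(w,G)=O(m^2/k)$ for all $G$ and all $w\in S(G)$.

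*Proof sketch.* Every member of a source component of the digraph of victories is immune. If some source component has $O(m/k)$ candidates, we can certify a canonical one. Otherwise we contract short cycles and select local minima along the long paths and cycles that remain. Each selected candidate is certified from the matches of $O(m/k)$ candidates. It can also be charged to $\Omega(m/k)$ candidates of its own, which bounds the number of winners. ∎

### 4.3 Any Number of Voters

With many different margins, a candidate that answers its strong defeats may still fail on a weaker one. We handle all strengths at once with random starting points.

**Theorem 6.** Given $n$ voters, $m$ candidates and $1\le k\le m$, there is a $k$-refinement with a lot such that, for every complete $n$-weighted tournament $G$,
$$\mathbb E\Bigl[\max_{w\in S(G)}\operatorname{sms}_S(w,G)\Bigr]=O\!\left(\frac{nm^2\log(2k)}{k}\right).$$
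The winners, and supports satisfying this bound, can be computed in polynomial time.

*Proof sketch.* We start a walk from each of at most $k$ random candidates. When a walk meets a defeat that it cannot answer, it moves upstream, unless another walk can take over. Whatever the lot, some walk ends at an immune candidate. A surviving walk only explores sets that miss a random sample, so its support is small in expectation. ∎

Fixing a good outcome of the lot gives a deterministic statement.

**Corollary 7.** Given $n$ voters, $1\le k\le m$ and any distribution on complete $n$-weighted tournaments, some deterministic $k$-refinement satisfies the bound of Theorem 6, with the expectation taken over the tournament.

## 5 Conclusions

Linear-size supports extend from the top cycle to Split Cycle. From two voters on, they cannot be combined with a short list of winners: a refinement with supports of size $O(nm)$ must sometimes select $\Omega(m)$ candidates, and a refinement with boundedly many winners needs supports of size $\Omega(nm^2)$. Between these extremes, we determined the trade-off up to a constant for two voters, and up to a factor $O(\log 2k)$ for rules with a lot.

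Two questions remain open for $n\ge3$. We do not know whether the logarithm is needed, or whether a deterministic rule can achieve the bound of Theorem 6 on every tournament.

# Appendix

## A Proofs for Section 4

### A.1 Proofs for Section 4.1

If $m<160k$, Theorem 3 follows from Proposition 2. Assume $m\ge160k$ and set
$$r=4k,\qquad \ell=\lfloor m/(160k)\rfloor,\qquad L=r\ell,$$
so that $m\ge40L$. All intervals below are intervals of integers. All random choices are uniform and independent.

**The base digraph.** Fix candidates $z,w_1,\dots,w_r$. The other candidates are arranged in disjoint directed paths, called *strands*. The length $|A|$ of a strand is its number of candidates. A strand *from x* receives an arc from $x$ at its first candidate. A strand *to y* sends an arc from its last candidate to $y$. An *open* strand sends no such arc.

| Strand | From | To | Length |
|---|---|---|---|
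| $Q$ | $z$ | $z$ | random in $[2L,3L)$ |
| $U_i$, for $i\le r$ | $z$ | $w_i$ | random in $I=[6\ell,7\ell)$ |
| $V_i$ and $W_i$, for $i\le r$ | $w_i$ | open | random in $I$ |
| $2r$ spare strands | $z$ | open | random in $I$ |
| $R$ | $z$ | open | all remaining candidates |

Note that $|R|\ge 2L$. We fill the positions of the strands by a random bijection. A second random bijection gives the spare strands the names $P_1,O_1,\dots,P_r,O_r$.

**The moves.** Each $i\le r$ defines a *move*, which is applied to the base. Omitting the index $i$, it cuts seven strands:
$$Q=Q'Q'',\quad R=R'R'',\quad U=U'U'',\quad V=V'V'',$$
$$W=W'W'',\quad O=O'O'',\quad P=P'P''P'''.$$
To place the cuts, draw
$$|Q''|,|R'|\in[1,L],\qquad |U''|,|V'|,|W'|\in[\ell,2\ell),\qquad \lambda_U,\lambda_V,\lambda_W\in I,$$
and put
$$|P'''|=\lambda_U-|U'|,\qquad |P'|=\lambda_V-|V''|,\qquad |O'|=\lambda_W-|W''|.$$
These three lengths lie in $[1,3\ell-2]$, so all pieces are nonempty. The move rejoins the pieces into:

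- a strand $V'P''U''$ from $w_i$ to $w_i$;
- a strand $W'Q''$ from $w_i$ to $z$;
- open strands $Q'R''$ and $R'O''$ from $z$;
- open strands $U'P'''$, $P'V''$ and $O'W''$ from $z$, of lengths $\lambda_U,\lambda_V,\lambda_W$.

Call the result $D_i$. The move removes eight arcs and creates eight arcs. We write $A|B$ for the arc from the last candidate of $A$ to the first candidate of $B$. Let $H$ consist of the base and all arcs created by all $r$ moves, so that $D_i\subseteq H$.

**Lemma 8.** $H$ has no pair of opposite arcs. In $D_i$, every candidate has exactly one entering arc and there is exactly one cycle. The cycles of $D_1,\dots,D_r$ are vertex-disjoint.

*Proof.* A created arc joins two different strands of the base, so it is not opposite to a base arc. The only pairs of strands joined in both directions are $V_i,P_i$ and $U_i,P_i$. In each case the two arcs have different endpoints in $V_i$ or $U_i$.

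A move preserves in-degrees, and $w_i$ reaches every candidate in $D_i$. Hence the only cycle is the one through $w_i$. It lies in $\{w_i\}\cup U_i\cup V_i\cup P_i$, and these sets are disjoint. ∎

The next lemma says that $D_i$ reveals little about the other arcs of $H$.

**Lemma 9.** Assign to every digraph $D$ a set $Z(D)$ of at most $\beta$ arcs. For each $i$, the probability that $H\setminus D_i$ meets $Z(D_i)$ is at most $248\beta/(\ell L)$.

*Proof.* An arc of $H\setminus D_i$ was either created by another move or removed by move $i$.

*Created arcs.* Condition on the base and on move $i$, and fix an arc $e$. For each of the eight types, we show that another move creates $e$ as an arc of that type with probability at most $1/(\ell L)$.

- Type $Q'|R''$: each move has probability at most $1/L^2$, and $r/L^2=1/(\ell L)$.
- Type $W'|Q''$: the tail of $e$ identifies the move, and the two cuts match $e$ with probability at most $1/(\ell L)$.
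- Type $R'|O''$: given the names of the spare strands, the head identifies the move. The same bound follows.
- The other five types join $U_j$, $V_j$ or $W_j$ with a spare strand, so $e$ identifies $j$. The spare strand has the required name with probability at most $1/(2r-2)\le1/r$. The two cuts then match with probability at most $1/\ell^2$.

Created arcs thus contribute at most $8\beta/(\ell L)$.

*Removed arcs.* Discard the previous conditioning. Consider the $2r-2$ untouched spare strands of $D_i$ together with $U'P'''$, $P'V''$ and $O'W''$. These $2r+1$ strands have independent uniform lengths in $I$. List them in random order, and let $j_U,j_V,j_W$ be the places of the three new ones. Condition on the resulting list of lengths and on the lengths of $U_j,V_j,W_j$ for $j\neq i$. Define
$$\Phi=\bigl((j_U,j_V,j_W),\,|U|,|V|,|W|,|O|,\,|U''|,|V'|,|W'|,\,|Q|\bigr),$$
$$\sigma=\bigl(|V'P''U''|,\ |W'Q''|,\ |R'O''|\bigr).$$
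The components of $\Phi$ and the lengths $|P|,|Q''|,|R'|$ are still independent and uniform. In particular, $(j_U,j_V,j_W)$ is a uniform triple of distinct places.

Given $\Phi$, the value of $\sigma$ determines $|P|,|Q''|,|R'|$. Each value of $\sigma$ therefore has conditional probability at most $1/(\ell L^2)$. The first entry of $\sigma$ equals $|P|+|U|+|V|-\lambda_U-\lambda_V$, so it takes at most $5\ell$ values. The other two entries take at most $2L$ and $3L$ values. Hence $\sigma$ has at most $30\ell L^2$ possible values in total.

The digraph $D_i$ is determined by the conditioned lengths, by $\sigma$, and by the bijection $\pi$ that fills the positions of its strands. Once all other choices are fixed, $\pi$ is the filling of the base composed with a fixed permutation. So $\pi$ is uniform and independent of $(\Phi,\sigma)$.

Fix $\sigma$, $\pi$ and an arc $e$. If $e$ is the removed arc of a given type, the positions of its endpoints in $D_i$ determine the following data.

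| Type | Data determined by $e$ |
|---|---|
| $U'\vert U''$ or $P''\vert P'''$ | $j_U$, $\lvert U''\rvert$ and $\lvert U\rvert$ |
| $V'\vert V''$ or $P'\vert P''$ | $j_V$, $\lvert V'\rvert$ and $\lvert V\rvert$ |
| $W'\vert W''$ | $j_W$, $\lvert W'\rvert$ and $\lvert W\rvert$ |
| $O'\vert O''$ | $j_W$, $\lvert O\rvert$ and $\lvert W\rvert-\lvert W'\rvert$ |
| $Q'\vert Q''$ | $\lvert W'\rvert$ and $\lvert Q\rvert$ |
| $R'\vert R''$ | $\lvert O\rvert$ and $\lvert Q\rvert$, given the rest of $\Phi$ |

For the last row, $e$ reveals $|O''|$ and $|Q'|$, while $\sigma$ and the rest of $\Phi$ give $|O'|$ and $|Q''|$.

In every row, the compatible values of $\Phi$ have total probability at most $1/(\ell L)$ under the law of $\Phi$. Sum over the values of $\sigma$, the eight types and the arcs of $Z(D_i)$, and average over $\pi$. Removed arcs contribute at most
$$30\ell L^2\cdot\frac1{\ell L^2}\cdot\frac{8\beta}{\ell L}=\frac{240\beta}{\ell L}.\qquad∎$$

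**Proof of Theorem 3.** Fix a complete tournament $\mu_0$ and an integer $\mu^+(x,y)\le n$ for each arc, such that
$$\max\mu_0<\min\mu^+\qquad\text{and}\qquad\max\mu^+\le 3n/4+1.\tag{1}$$
For every $n\ge2$, we can take $\mu_0$ with values in $\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$ and $\mu^+=\lceil3n/4\rceil$.

For a digraph $D$ without opposite arcs, let $G(D)$ be the complete tournament that gives weight $\mu^+$ to the arcs of $D$ and agrees with $\mu_0$ on all other pairs. By (1), a defeat along an arc of $D$ can only be answered by a path in $D$. By Lemma 8, every immune candidate of $G(D_i)$ thus lies on the cycle of $D_i$.

Let $S$ be a $k$-refinement and put $s=nk\ell^2/1000$. Call $D$ *cheap* if some winner in $S(G(D))$ has a support of size at most $s$. In that case fix such a winner and such a support $X$, and let
$$Z(D)=\{(x,y):\mu_X(y,x)\ge n/4\}.$$
Otherwise let $Z(D)=\emptyset$. In both cases $|Z(D)|\le4s/n=\ell L/1000$.

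Call an index $i$ *successful* if $D_i$ is cheap and $H\setminus D_i$ avoids $Z(D_i)$. We claim that the chosen support $X$ then satisfies $X\subseteq G(H)$. The tournaments $G(D_i)$ and $G(H)$ differ only on the pairs $(x,y)\in H\setminus D_i$. For such a pair,
$$\mu_X(x,y)\le\mu_0(x,y)<\mu^+(x,y),\qquad \mu_X(y,x)<n/4\le n-\mu^+(x,y)+1.$$
Since weights are integers, the claim follows.

The winner chosen for a successful index therefore belongs to $S(G(H))$. These winners lie on disjoint cycles, so at most $k$ of the $4k$ indices are successful. By symmetry, index 1 is successful with probability at most $1/4$. Lemma 9 gives
$$\Pr[D_1\text{ is cheap}]\le\frac14+\frac{248}{1000}<\frac12.$$
Finally, $\ell\ge m/(320k)$, so $s=\Omega(nm^2/k)$. The law of $G(D_1)$ is the required distribution. ∎

**Proof of Corollary 4.** The proof above uses only two properties of $S$: the winners of $G(D_i)$ lie on the cycle of $D_i$, and $|S(G(H))|\le k$.

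For the first class, keep the same weights. All arcs outside $D_i$ have margin at most 1 in $G(D_i)$, so both properties hold.

For the second class, number the $M=\binom m2$ pairs from 1 to $M$. On pair $p$, let $\mu_0$ be $\lceil n/2\rceil+p$ in one direction, and let $\mu^+=\lceil n/2\rceil+M+p$. Condition (1) holds since $n\ge m^4$. In every $G(D)$, the absolute margins are nonzero, distinct and at most $4M+1$.

We realize these margins as in McGarvey (1953). The two rankings $x,y,c_1,\dots,c_{m-2}$ and $c_{m-2},\dots,c_1,x,y$ add 2 to the margin of $(x,y)$ and cancel on all other pairs. Starting with one arbitrary ranking if $n$ is odd, we need at most $1+M(4M+2)\le m^4$ rankings. Pairs of opposite rankings bring the total to $n$. Hence every $G(D)$ is generic, and both properties hold. In $G(D_i)$, only the head of the lightest arc of the cycle can be immune. ∎

### A.2 Proofs for Section 4.2

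Let $D$ be the digraph of the arcs of weight 2, and put $\tau=\lceil2m/k\rceil$. A *source component* is a strongly connected component of $D$ that no arc of $D$ enters. Its members are immune.

**Merging.** In a partition of $\mathcal C$, a part $B$ *points* to the part containing the tail of the earliest arc of $D$ that enters $B$, if there is such an arc. Start from singletons. While the pointers form a cycle with at most $\tau$ candidates in total, merge the parts of one such cycle. We call every partition obtainable in this way a *stage*. All its parts are strongly connected and have size at most $\tau$.

Distinct pointer cycles are disjoint, and merging one leaves the others intact. Available merges therefore commute, and every stage leads to the same *final* partition. A *run* is a sequence of distinct parts of one stage, each pointing to the next. Its size is its total number of candidates.

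**Lemma 10.** The first part of a run of size greater than $\tau$ is a part of the final partition.

*Proof.* Let the run be $B_1,\dots,B_j$, and suppose that a final part $F$ properly contains $B_1$. When $B_1$ was merged, it lay on a cycle with the part containing the tail of its earliest entering arc. So $F$ meets $B_2$, and hence properly contains it. By induction, $F$ contains the whole run. This contradicts $|F|\le\tau$. ∎

**The rule.** A candidate $w$ is a *marker* if one of the following holds at some stage:

1. $w$ is the smallest candidate on a pointer cycle whose size is in $(\tau,6\tau]$;
2. $w$ is the smallest candidate of a run $B_1,\dots,B_j$, with $w\in B_i$, whose *left segment* $B_1,\dots,B_i$ has size in $(\tau,2\tau]$ and whose *right segment* $B_i,\dots,B_j$ has size in $(3\tau,4\tau]$.

Let $A(x)$ be the set of candidates that reach $x$ in $D$, including $x$. The *champion* is the smallest candidate that minimizes $|A(x)|$, provided that this minimum is at most $\tau$. The rule $S$ selects the champion, if there is one, and all immune markers.

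**Proof of Theorem 5.** *There is a winner.* A champion lies in a source component, so it is immune. If there is no champion, take any source component. It has more than $\tau$ candidates, so each final part inside it points to another part inside it. These pointers contain a cycle, whose size exceeds $\tau$ because it was not merged.

Let $w$ be the smallest candidate on this cycle. If the size of the cycle is at most $6\tau$, then $w$ is a marker of the first kind. Otherwise, extend a segment backwards from the part of $w$ until its size exceeds $\tau$, and another forwards until its size exceeds $3\tau$. This makes $w$ a marker of the second kind. In both cases $w$ is immune.

*There are at most k winners.* By Lemma 10, markers of the first kind lie on distinct cycles of the final partition. There are fewer than $m/\tau$ of them.

For a marker of the second kind, Lemma 10 shows that all parts of its left segment are final. So is every part of its right segment that is preceded in that segment by at most $2\tau$ candidates.

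Suppose that the left segments of two such markers $w\ne w'$ intersect. They then share a final part. Following pointers from it leads to the parts of both markers, say to that of $w$ first. Then $w$ lies in the left segment of $w'$, so $w'<w$. The run from the part of $w$ to the part of $w'$ consists of final parts and has size at most $2\tau$. It is therefore an initial piece of the right segment of $w$, so $w<w'$, a contradiction.

The left segments are thus disjoint, and there are fewer than $m/\tau$ markers of the second kind. In total there are fewer than $2m/\tau\le k$ markers, and at most one champion.

*Supports are small.* For an immune marker, record every arc with an endpoint in its cycle or run, which has at most $6\tau$ candidates. In any completion, the merges that formed these parts can be repeated and the pointers between them are unchanged. So the candidate remains a marker. Adding the support of Proposition 2 keeps it immune.

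For the champion $w$, record every arc with an endpoint in $A(w)$, which fixes $A(w)$. For each $x\ne w$, also record a tree of $D$ directed towards $x$ on $\min(|A(x)|,\tau+1)$ candidates. Then $w$ is the champion of every completion.

Both supports have size $O(\tau m)=O(m^2/k)$. ∎

### A.3 Proofs for Section 4.3

For $k\le3$, select the smallest immune candidate and use the whole tournament as its support. Assume now that $k\ge4$, and put $\kappa=\lfloor k/2\rfloor$. The lot consists of $2\kappa$ independent uniform candidates. The first $\kappa$ form the set $T$ of *terminals*, and the others form the set $Y$ of *relays*. The members of $T\cup Y$ are the *starts*.

Let $(c,w)$ be an arc of time $t$. It is *answered* if $w\leadsto_t c$. A candidate whose entering arcs are all answered is immune. The arc is *exposed* if neither $w\leadsto_t c$ nor $T\leadsto_t c$.

The *ball* of an exposed arc is $B=\{x:x\leadsto_t c\}$. It contains neither $w$ nor a terminal. The *target* of the arc is the smallest candidate of $B$ that lies in a source component of the digraph of arcs of time less than $t$. Every arc of time at most $t$ that enters the target is answered.

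**The rule.** The *walk* of a start $a$ begins at $a$. If no exposed arc enters its current position, it stops. Otherwise it takes the earliest such arc and steps to its target. The time and the ball of the step are those of this arc. The times of successive steps increase strictly.

A step of time $t$ is *late* if $T\leadsto_t a$. The walk is *dropped* if the ball of some late step meets $Y$. The rule $S$ selects the immune candidates at which some walk ends without being dropped. There are at most $k$ of them.

**Lemma 11.** For every outcome of the lot and every $G$, the set $S(G)$ is nonempty.

*Proof.* Let $p_t(a)$ be the position of the walk of $a$ after all its steps of time less than $t$. By construction:

- (i) $p_t(a)\leadsto_t a$;
- (ii) no arc of time less than $t$ that enters $p_t(a)$ is exposed.

Call $a$ *live at t* if no step of time less than $t$ drops its walk, and every arc of time less than $t$ that enters $p_t(a)$ is answered. We prove by induction on $t$ that, for every terminal $x$, some start $a$ is live at $t$ and satisfies $p_t(a)\leadsto_t x$. For $t=1$, take $a=x$.

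Suppose that this holds at $t$. If no arc has time $t$, nothing changes. Otherwise let $(c,w)$ be that arc. A live start whose position is not $w$ stays live at the same position. If $(c,w)$ is answered, so do the live starts at $w$.

We may thus assume that $(c,w)$ is not answered and that some live start is at $w$. It suffices to find a start that is live at $t+1$ and whose position $p$ satisfies $p\leadsto_t c$, since then $p\leadsto_{t+1}w$.

*Case 1: the arc is not exposed.* Then $T\leadsto_t c$. By induction, some live start has a position $p$ with $p\leadsto_t c$. As the arc is not answered, $p\ne w$, so this start stays live.

*Case 2: the arc is exposed and its ball avoids Y.* The live start at $w$ steps to the target and stays live.

*Case 3: the arc is exposed and its ball B contains a relay b.* We cannot have $T\leadsto_t b$, so no step of the walk of $b$ up to time $t$ is late. By (i), $p_t(b)\in B$, and hence $p_t(b)\ne w$. An arc of time less than $t$ that enters $p_t(b)$ has its tail in $B$, where no terminal reaches it before time $t$. By (ii), it must be answered. So $b$ is live at $t$ and at $t+1$.

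When $t$ exceeds all times, a live start has a walk that is not dropped and that ends at an immune candidate. ∎

For a start $a\notin T$, let $E(a)=\{x:x\leadsto_t a\}$, where $t$ is the largest integer for which $T\leadsto_t a$ fails. For $a\in T$, let $E(a)=\{a\}$. Let $\Lambda(a)$ be the union of the balls of the late steps of $a$, and put $K(a)=E(a)\cup\Lambda(a)$.

**Lemma 12.** If the walk of $a$ is not dropped and ends at an immune candidate $w$, then $\operatorname{sms}_S(w,G)\le3nm\,|K(a)|$.

*Proof.* Consider a step of time $t$ that is not late. Then $T\leadsto_t a$ fails. Since the arc of time $t$ is exposed, $T\leadsto_{t+1}a$ fails as well. Every $x$ in its ball satisfies $x\leadsto_{t+1}a$, so the ball lies in $E(a)$. Hence $K(a)$ contains all balls and all positions of the walk.

Record every arc with an endpoint in $K(a)$, the set $F_T$, and the set $F_{\{x\}}$ for every position $x$ of the walk. The total size is at most $n(m-1)(2|K(a)|+1)$.

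Let $G'$ be a completion. Arcs with an endpoint in $K(a)$ have the same times in $G'$ as in $G$. If an arc entering a position is not exposed in $G$, then the recorded forests show that it is not exposed in $G'$.

Now consider a step of time $t$ with ball $B$. All arcs with their head in $B$ are unchanged, and none of time less than $t$ comes from outside $B$. So the arc of this step is exposed in $G'$, with the same ball and the same target. The walk of $a$ is therefore the same in $G'$.

If a step of time $t$ is not late in $G$, then $\{x:x\leadsto_t a\}$ lies in $E(a)$ and is the same set in $G'$. So the step is not late in $G'$, and the walk is not dropped there. Finally, $w$ is immune in $G'$ by the proof of Proposition 2. ∎

**Proof of Theorem 6.** By Lemma 11, every outcome of the lot gives a $k$-refinement. Fix $G$ and an integer $h\ge1$.

Condition on the value $a$ of one relay. The sets $\{x:x\leadsto_t a\}$ form an increasing chain that does not depend on $T$. If $|E(a)|>h$, then $T$ misses the first member of this chain with more than $h$ elements. This has probability at most $e^{-\kappa h/m}$.

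Next, take any one of the $2\kappa$ draws, and condition on its value $a$ and on $T$. This determines $\Lambda(a)$. If $|\Lambda(a)|>h$ and the walk is not dropped, then at least $\kappa-1$ further independent relays miss $\Lambda(a)$. This has probability at most $e^{-(\kappa-1)h/m}$.

Let $K^*$ be the largest value of $|K(a)|$ over the walks that are not dropped. Since $\kappa-1\ge k/5$, a union bound gives
$$\Pr[K^*>2h]\le 2k\,e^{-kh/(5m)}.$$
Summing this tail, capped at 1, yields $\mathbb E[K^*]=O((m/k)\log k)$. Lemma 12 then gives the stated bound. The walks and the recorded arcs are obtained by polynomially many reachability computations. ∎
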